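\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ex}{\eta_{\rm ex}}
\newcommand{\ml}{\eta_{\rm ml}}

\title{On the sharpness of mesh-independent conditions for global solutions in discretized optimal control of semilinear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmad Ali, Deckelnick and Hinze certify a stationary point of a semilinear elliptic control problem as a global minimum by comparing an $L^q$--norm of its adjoint state with an explicit threshold. For linear finite elements their threshold depends on neither the domain nor the mesh. We show how far a test of this generality can be improved. For their class of nonlinearities, the lower bound on $q$ cannot be relaxed in two or three dimensions. In three dimensions, with exact integration and the optimal Gagliardo--Nirenberg constant, the threshold is best possible for $y|y|$ and all $q\ge3/2$, and for $|y|^{m-1}y$ with $2<m\le5$ and $q=m+1$. In two dimensions their threshold for mass lumping is asymptotically optimal for the class at both ends of the range of $q$. It is too large for $y^5$ and $q=6$: we give a counterexample and a corrected threshold. Most of our examples use conforming meshes with strongly degenerate elements.
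\end{abstract}

\section{Introduction and problem setting}

We study control problems for $-\Delta y+\phi(\cdot,y)=u$ with zero boundary values on a bounded convex polytope $\Omega\subset\R^d$, $d\in\{2,3\}$. The numbers $\alpha,M>0$ and $\gamma\in[0,1)$ are fixed, and $0^0:=1$. We suppose that $\phi,\phi_y$ are continuous on $\bar\Omega\times\R$, that $\phi(\cdot,0)=0$ and $\phi_y\ge0$, and that, as in \cite{ADH19},
\begin{equation}\label{struct}
\Big|\frac{\phi_y(x,y_2)-\phi_y(x,y_1)}{y_2-y_1}\Big|\le M\Big(\frac{\phi(x,y_2)-\phi(x,y_1)}{y_2-y_1}\Big)^\gamma\qquad(y_1\ne y_2).
\end{equation}
The model case is
\[
\Phi(y):=c|y|^{m-1}y,\qquad m:=\frac{2-\gamma}{1-\gamma},\qquad (m-1)c^{1-\gamma}=L:=Mm^{\gamma-1},
\]
for which $|\Phi''|=M(\Phi')^\gamma$ almost everywhere.

Let $\mathcal T_h$ be an admissible (that is, conforming) triangulation of $\Omega$ with mesh size $h$. We write $X_h$ for the continuous piecewise affine functions, $X_{h0}:=X_h\cap H^1_0(\Omega)$, $I_h$ for Lagrange interpolation, and $\|\cdot\|$ for the $L^2$--norm. The measure $\nu_h$ is either Lebesgue measure on $\Omega$ (\emph{exact integration}) or the nodal measure $\int f\,d\nu_h:=\int_\Omega I_hf\,dx$ (\emph{mass lumping}). The state $y_h=\mathcal G_h(u)\in X_{h0}$ solves
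\begin{equation}\label{state}
\int\nabla y_h\cdot\nabla v_h\,dx+\int\phi(\cdot,y_h)v_h\,d\nu_h=\int uv_h\,dx\qquad\forall v_h\in X_{h0}.
\end{equation}
Given $y_0\in L^2(\Omega)$ and $-\infty\le u_a\le u_b\le\infty$, variational discretization \cite{Hi} leads to
\[
(\mathbb P_h)\qquad\min\ J_h(u):=\tfrac12\|\mathcal G_h(u)-y_0\|^2+\tfrac\alpha2\|u\|^2,\qquad u\in L^2(\Omega),\quad u_a\le u\le u_b .
\]
A control $\bar u_h$ with state $\bar y_h$ is \emph{stationary} if it is the pointwise projection of $-\bar p_h/\alpha$ onto $[u_a,u_b]$, where $\bar p_h\in X_{h0}$ solves
\begin{equation}\label{adj}
\int\nabla\bar p_h\cdot\nabla v_h\,dx+\int\phi_y(\cdot,\bar y_h)\bar p_hv_h\,d\nu_h=\int(\bar y_h-y_0)v_h\,dx\qquad\forall v_h\in X_{h0}.
\end{equation}
We omit the nodal state constraints allowed in \cite{ADH19}. Our examples do not need them, and they do not affect the sufficient conditions.

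For $q>\frac1{1-\gamma}$ put
\[
t:=\frac{2q(1-\gamma)}{q(1-\gamma)-1},\qquad\beta:=\frac d{2q},\qquad\rho:=\beta+\gamma,\qquad\sigma:=1-\gamma-\frac1q=\frac{2(1-\gamma)}t .
\]
Let $C_t$ be the optimal constant in the Gagliardo--Nirenberg inequality $\|v\|_{L^t}\le C_t\|v\|^{1-\theta}\|\nabla v\|^\theta$ on $\R^d$, where $\theta=\beta/(1-\gamma)$. It is finite when
\begin{equation}\label{range}
\frac1{1-\gamma}<q<\infty\quad(d=2),\qquad\frac3{2(1-\gamma)}\le q<\infty\quad(d=3),
\end{equation}
and we then set
\[
\eta:=\frac{\eta_0}{LC_t^{2(1-\gamma)}},\qquad\eta_0:=\alpha^{\rho/2}\beta^{-\beta}\gamma^{-\gamma}\rho^{\rho/2}(2-\rho)^{\rho/2-1}.
\]

\begin{Theorem}[\cite{ADH16,ADH19}]\label{known}
Assume \eqref{range} and exact integration. A stationary point with $\|\bar p_h\|_{L^q}\le\eta$ is a global minimum of $(\mathbb P_h)$.
\end{Theorem}

For $d=2$, $q=m+1$ and $\phi\in C^2(\R)$ this is \cite[Theorem 3.1]{ADH16}. The general case is proved in \cite[Theorem 2.5]{ADH19} for the undiscretized problem, by an argument that carries over unchanged. For mass lumping and $d=2$, \cite[Theorem 3.1]{ADH19} asserts the same conclusion if
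\begin{equation}\label{claimed}
\|\bar p_h\|_{L^q(\nu_h)}\le4^{-\sigma}\eta .
\end{equation}

The discrete tests are the ones that can be evaluated, and they require no information about the mesh. Their proofs combine several inequalities with different cases of equality, so one might expect considerable room for improvement. To measure it, define for $1\le q<\infty$
\[
\ex(q),\ \ml(q):=\inf\big\{\|\bar p_h\|_{L^q(\nu_h)}:\ \bar u_h\text{ is stationary but not a global minimum}\big\}
\]
for exact integration and mass lumping, respectively. The infimum runs over all $\Omega,\mathcal T_h,\phi,y_0,u_a,u_b$ as above. We prove the following.
\begin{itemize}
\item Each of $\ex(q)$, $\ml(q)$ is positive if and only if \eqref{range} holds (Theorem~\ref{thm:range}).
\item For $d=3$ and $q$ as in \eqref{range} we have $\eta\le\ex<2\eta$. If $\gamma=0$ or $q=m+1$, then $\ex=\eta$, even when only $\phi=\Phi$ is allowed (Theorem~\ref{thm:3d}).
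\item For $d=2$ the ratio $\ml/(4^{-\sigma}\eta)$ tends to $1$ at both ends of \eqref{range} (Theorem~\ref{thm:ends}). However, \eqref{claimed} does not imply global optimality for $\phi=y^5$ and $q=6$ (Theorem~\ref{thm:false}). Theorem~\ref{thm:lower} gives a valid replacement.
\end{itemize}
In two dimensions we obtain bounds for fixed $q$, but not the exact constants.

Certified discrete minima are analysed further in \cite{ADH18}. Tracking problems with several global minima are exhibited in \cite{Pi,CH}, without a comparison of the adjoint state with $\eta$. We know of no earlier upper bounds for $\ex$ or $\ml$.

Our tool is locking on degenerate meshes, which is known as a cause of divergence of the finite element method \cite{BA,Os,Ku}. That flat elements act as linear constraints is explained in \cite{Q1,Q2}, and \cite{Se} observes that coupling nonmatching meshes can leave only affine functions. Our planar dissections are T-graphs in the sense of \cite{KS}. The last step of the spatial construction is a standard argument on parallel redrawings, see \cite{Wh}.

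In \S~\ref{sec:lock} we build the meshes. The thresholds are studied in \S~\ref{sec:thr}, and \S~\ref{sec:ex} evaluates the bounds for the three nonlinearities tested in \cite{ADH19}. The appendix concerns the lumped norm.

\section{Triangulations that lock onto a function}\label{sec:lock}

Let $\omega\subset\R^d$ be bounded, open and convex, and let $0\ne w\in H^1_0(\omega)$ be Lipschitz. Functions are extended by zero. For a subspace $W\subset H^1_0(\omega)$ put
\[
\dd(W):=\sup\{\operatorname{dist}_{L^2}(v,\R w):v\in W,\ \|\nabla v\|\le1\}.
\]
Suppose that $W$ contains all weak cluster points of bounded sequences $v_k\in W_k$. Then Rellich's theorem gives
\begin{equation}\label{usc}
\limsup\nolimits_k\dd(W_k)\le\dd(W).
\end{equation}

Consider admissible triangulations $\mathcal T_n$ of convex polytopes $\Omega_n\subset\omega$ that eventually contain each compact subset of $\omega$. We write $X_{n0},I_n,\nu_n,h_n$ for the associated objects. A function $g\in C(\bar\omega)$ is \emph{resolved} if $\|I_ng-g\|_{L^2(\Omega_n)}\to0$. This always holds if $h_n\to0$. We say that $(\mathcal T_n)$ \emph{locks onto} $w$ if
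\begin{enumerate}
\item[(i)] there are uniformly bounded $z_n\in X_{n0}$ with $z_n\to w$ in $H^1$;
\item[(ii)] $\dd(X_{n0})\to0$;
\item[(iii)] $w$ is resolved.
\end{enumerate}

For a finite family $\mathcal S$ of $d$--dimensional convex polytopes in $\bar\Omega$ with disjoint interiors, let $V(\mathcal S)$ consist of all $v\in H^1_0(\Omega)$ that are affine on each member. The members need not cover $\Omega$ or meet face to face. We denote by $S_k$ the polytope $S$ shrunk about its barycentre by the factor $1-1/k$, $k\ge2$.

\begin{Lemma}\label{conform}
Let $\Omega\subset\omega$, let $\mathcal S\neq\emptyset$ consist of simplices, and let $z\in V(\mathcal S)$ be Lipschitz. There are admissible triangulations $\mathcal T_k$ of $\Omega$ with $h_k\le\max_{S\in\mathcal S}\operatorname{diam}S$ that contain every $S_k$ as an element, and functions $z_k\in X_{k0}$, such that
\[
z_k\to z\text{ in }H^1,\qquad\|z_k\|_{L^\infty}\le\|z\|_{L^\infty},\qquad\limsup\nolimits_k\dd(X_{k0})\le\dd(V(\mathcal S)).
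\]
\end{Lemma}

\begin{proof}
On shape regular meshes the interpolants of a Lipschitz function converge in $H^1$, by Rademacher's theorem and dominated convergence. Let $z_k$ interpolate $z$ on such an auxiliary mesh, so fine that $\|z_k-z\|_{H^1}\le1/k$ and that all elements meeting $S_{2k}$ lie in $S$. Then $z_k$ is affine on each $S_{2k}$. Cut $\Omega$ along all hyperplanes that contain a facet of the auxiliary mesh or of some $S_{2k}$. Subdivide barycentrically and discard the simplices inside the $S_{2k}$.

To refill $S_{2k}$, let $a_i'$ be its vertices and $a_i$ the corresponding vertices of $S_k$. The shell between the two simplices has the staircase triangulation
\[
[a_{i_1},\dots,a_{i_l},a'_{i_l},\dots,a'_{i_d}],\qquad0\le i_1<\dots<i_d\le d,\quad1\le l\le d .
\]
Each of these simplices is the join of a face $F$ of $S_k$ with a face $F'$ of $S_{2k}$. Replace it by the joins of $F$ with the simplices into which $F'$ has been subdivided, and add $S_k$. The result is admissible and $z_k\in X_{k0}$. The last assertion follows from \eqref{usc}.
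\end{proof}

\subsection{Three dimensions}

\begin{Proposition}\label{lock3}
Let $\omega=\Omega\subset\R^3$ be a convex polyhedron. For every Lipschitz function $0\ne w\in H^1_0(\Omega)$ there are triangulations of $\Omega$ with $h_n\to0$ that lock onto $w$.
\end{Proposition}

\begin{proof}
\emph{Step 1.} For a nonempty open set $O\subset\Omega$ let $V(O)$ consist of all $v\in H^1_0(\Omega)$ that are locally affine in $O$. We claim that there are families $\mathcal S$ of arbitrarily small tetrahedra in $O$ with $\dd(V(\mathcal S))$ arbitrarily close to $\dd(V(O))$. Note that $V(O)\subset V(\mathcal S)$.

The cubes of side $2$ centred at the points $(j,2j,2j)+5\mathbb Z^3$, $j\in\mathbb Z$, have disjoint interiors. Complete them by unit lattice cubes to a tiling of $\R^3$. Let $B$ be a lattice cube of side $6$, and let $v\in H^1(B)$ be affine on each tile. Tangential derivatives agree across faces, so $\partial_iv$ depends only on $x_i$. Every lattice plane $\{x_i=k\}$ through the interior of $B$ contains the centre of a large tile lying in $B$. Hence $\partial_iv$ has no jumps and $v$ is affine on $B$. Scale the tiling by $\epsilon$, and let $\mathcal C$ be the family of tiles contained in $O$. Every $v\in V(\mathcal C)$ is locally affine at all points of $O$ at distance more than $20\epsilon$ from $\partial O$. By \eqref{usc}, $\dd(V(\mathcal C))\to\dd(V(O))$ as $\epsilon\to0$.

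Now fix $\mathcal C$. For $C\in\mathcal C$ triangulate $C_k$ using only its eight vertices. On each face of $C_k$ place the pyramid whose apex is the centre of the corresponding face of $C$. Split it into two tetrahedra along the diagonal of its base that has not been used. An $H^1$--function that is affine on all these tetrahedra is affine on each face of $C_k$, and hence on $C_k$. Letting $k\to\infty$ and using \eqref{usc} again proves the claim.

\emph{Step 2.} By a diagonal argument we may assume that $w$ is piecewise affine, say $w=l_i$ on the elements $T_i$ of a triangulation. In view of Step 1 and Lemma~\ref{conform}, it suffices to find open sets $O_\delta$ and Lipschitz functions $w_\delta\in V(O_\delta)$ with
\[
w_\delta\to w\text{ in }H^1,\qquad\|w_\delta\|_{L^\infty}\le\|w\|_{L^\infty}+1,\qquad\dd(V(O_\delta))\to0\qquad(\delta\to0).
\]

For each pair $i<j$ with $l_i\ne l_j$ choose two segments $\Gamma=[x,x']$ with $x\in\operatorname{int}T_i$, $x'\in\operatorname{int}T_j$ and $l_i\ne l_j$ at both endpoints. For generic endpoints all segments are disjoint. To each segment attach an affine function $g$ with $g(x)=l_i(x)$ and $g(x')=l_j(x')$. The possible functions $g-l_i$ span the three-dimensional space of affine functions vanishing at $x$. We can therefore choose the two functions $g,\tilde g$ of a pair so that
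\begin{equation}\label{indep}
l_i-l_j,\quad g-l_i,\quad\tilde g-l_i\quad\text{are linearly independent.}
\end{equation}

Let $H_i$ be the open half-space bounded by $\{g=l_i\}$ that contains $x'$. Let $H_j$ be the one bounded by $\{g=l_j\}$ that contains $x$, and put $H=H_i\cap H_j$. Write $U_\delta$ for the $\delta$--neighbourhood of $\Gamma$. Fix $\delta_0$ so small that the sets $U_{\delta_0}$ are disjoint subsets of $\Omega$, that $B_{\delta_0}(x)\subset T_i$ and $B_{\delta_0}(x')\subset T_j$, and that $g=w$ on $U_{\delta_0}\cap\partial H$. The last requirement can be met because each of the two planes meets $\Gamma$ only at an endpoint. Define
\[
w_\delta:=w+\sum_\Gamma\zeta_\delta\,(g-w)1_H,\qquad\zeta_\delta:=\min\Big\{1,\frac{\log_+(\delta/\operatorname{dist}(\cdot,\Gamma))}{\log(1/\delta)}\Big\}.
\]
This function is Lipschitz and satisfies the required bound for small $\delta$. It tends to $w$ in $H^1$, since $\|\zeta_\delta\|_{H^1}^2=O(1/\log(1/\delta))$. Let $O_\delta$ be the open set on which $w_\delta$ is locally affine.

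Suppose that $v_\delta\in V(O_\delta)$ converges weakly to $v$ along a sequence $\delta\to0$. Finitely many segments do not disconnect $\operatorname{int}T_i$, so $v$ equals one affine function $v_i$ on $T_i$. For each $\Gamma$, the function $v_\delta$ is affine on each of the three convex sets
\[
B_{\delta_0}(x)\setminus\bar H_i,\qquad U_{\delta^2}\cap H,\qquad B_{\delta_0}(x')\setminus\bar H_j .
\]
The first two touch along a disc in $\{g=l_i\}$, and the last two along a disc in $\{g=l_j\}$. Hence the first and third affine functions differ by an element of $\operatorname{span}\{g-l_i,l_i-l_j\}$. They converge to $v_i$ and $v_j$. Using both segments and \eqref{indep}, we obtain numbers $c_{ij}$ with
\[
v_i-v_j=c_{ij}(l_i-l_j)\qquad\text{whenever }l_i\ne l_j .
\]
If $l_i,l_j,l_k$ are not collinear in the space of affine functions, this forces $c_{ij}=c_{jk}=c_{ik}$. Such a triple exists. Otherwise some directional derivative of $w$ would be constant, which is impossible for $0\neq w\in H^1_0(\Omega)$. Every other $l_p$ forms a noncollinear triple with two members of this triple. Thus $v-c_{ij}w$ is affine on $\Omega$, and it vanishes by the boundary condition. Now \eqref{usc} gives $\dd(V(O_\delta))\to0$.
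\end{proof}

\subsection{Two dimensions}

For $a\ge0$ define the measure
\[
\nu^a:=\tfrac{\pi a^2}3\,\delta_0+\tfrac a3\,\mathcal H^1|_{\{|x|=a\}}+dx|_{\{|x|>a\}},
\]
where $\delta_0$ is the Dirac measure at the origin.

\begin{Proposition}\label{lock2}
Let $f$ be Lipschitz and convex on $[0,r_*]$, positive on $[0,r_*)$, zero at $r_*$, and affine on $[0,a]$, where $0\le a<r_*$. There are triangulations of regular polygons inscribed in $\omega=B_{r_*}(0)$ that lock onto $w=f(|x|)$ and whose nodal measures converge weakly$^*$ to $\nu^a|_{\bar\omega}$. They resolve every continuous radial function that is affine in $|x|$ for $|x|\le a$. If $a=0$, then $h_n\to0$.
\end{Proposition}

\begin{proof}
By approximation of $f'$ and a diagonal argument, we may assume that $f'$ is continuous and negative, constant on $[0,r_1]$ and strictly increasing on $[r_1,r_*]$. Here $r_1=a$ if $a>0$, and otherwise $r_1>0$ is arbitrarily small.

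Take a fine partition $r_1<\dots<r_k=r_*$ and put $s_j=f'(r_j)$. Choose $x_0=0$ and points $x_j$ with $|x_j|=r_j$, such that for $j\ge2$ the polar angle changes from $x_{j-1}$ to $x_j$ by $(-1)^j\psi_j$, where $\psi_j\in(0,\frac\pi2)$ and
\[
\cos\psi_j=\frac{s_jr_j+s_{j-1}r_{j-1}}{s_{j-1}r_j+s_jr_{j-1}}\in\Big(\frac{r_{j-1}}{r_j},1\Big).
\]
Let $\xi_j$ be the unit vector in the direction $x_j-x_{j-1}$. Then $|x|$ increases strictly along the path $x_0x_1\dots x_k$, and $|x_j-x_{j-1}|^2<r_j^2-r_{j-1}^2$ for $j\ge2$. For $1\le j<k$ the vectors $\xi_j,\xi_{j+1}$ are linearly independent and have positive scalar product with $x_j$. The choice of $\psi_j$ says precisely that
\begin{equation}\label{slopes}
\nabla w(x_{j-1})\cdot\xi_j=\nabla w(x_j)\cdot\xi_j\qquad(j\ge2).
\end{equation}

Rotate the path by the multiples of $2\pi/n$, with $n$ large. The copies meet only at $0$, and their endpoints span a regular polygon $\Omega$. For $1\le j<k$ prolong $[x_j,x_{j+1}]$ beyond $x_j$ until it meets another path, at a point $x_j'$. After magnification by $n$ about $x_j$, the paths tend to equidistant translates, perpendicular to $x_j$, of the broken line with directions $\xi_j,\xi_{j+1}$. Thus $|x_j-x_j'|=O(1/n)$, and $x_j'$ lies inside the $j$th segment of a neighbouring path. If $\tilde x_j$ is the copy of $x_j$ on that path, then
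\begin{equation}\label{ratio}
\frac{|\tilde x_j-x_j'|}{|x_j-x_j'|}\to\frac{\xi_{j+1}\cdot x_j}{\xi_j\cdot x_j}\qquad(n\to\infty).
\end{equation}
Call the copies of $[0,x_1]$ rods of generation $1$, and the copies of $[x_j',x_{j+1}]$ rods of generation $j+1$. The rods cut $\Omega$ into $n$ triangles at the origin and thin quadrilaterals. Each quadrilateral has two long sides on rods of one generation $j\geq2$. Its short sides lie on rods of generations $j-1$ and $j+1$, with $\partial\Omega$ in place of the latter if $j=k$. Split each quadrilateral by a diagonal, and let $\mathcal S$ be the resulting family of triangles.

Each vertex $x_j$ or $x_j'$, $1\le j<k$, lies in the relative interior of a side of some triangle. If $v\in V(\mathcal S)$ has a positive maximum, then every extreme point of the convex hull of its maximum set is an interior vertex without this property, hence the origin. Applying this to $\pm v$ shows that $v(0)=0$ implies $v=0$. Thus $\dim V(\mathcal S)\le1$.

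Define $z$ on the rods, invariant under the $n$ rotations, by $z(x_k)=0$ and by giving it the outward slope $\lambda_j$ on generation $j$, where
\[
\lambda_1=s_1,\qquad\lambda_{j+1}|x_j-x_j'|=\lambda_j|\tilde x_j-x_j'| .
\]
The recursion makes the two values at $x_j'$ agree. Affine extension to the triangles gives $V(\mathcal S)=\R z$. By \eqref{slopes} and \eqref{ratio}, $\lambda_j\to\nabla w(x_j)\cdot\xi_j$. Up to rotation, every triangle has two sides that meet near some $x_j$ and whose directions tend to $\xi_j,\xi_{j+1}$, or to $\xi_k$ and the tangent at $x_k$. On that triangle $\nabla z\to\nabla w(x_j)$. Moreover, $\nabla w$ is uniformly continuous away from $0$ and constant along rays for $|x|\le r_1$. So $\|\nabla(z-w)\|_{L^\infty(\Omega)}$ is as small as we wish if first the partition is fine and then $n$ is large.

Finally apply Lemma~\ref{conform}, with a shrinking factor so close to $1$ that the additional elements have negligible total area. This yields (i) and (ii). The $n$ central elements are thin, with one vertex near $0$ and two near $\{|x|=r_1\}$, and all other shrunken triangles are small. This gives the limit of the nodal measures. It also shows that the radial functions in the statement, among them $w$, are uniformly close to an affine function on each shrunken triangle. Hence they are resolved.
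\end{proof}

From now on $\mathcal W$ denotes the set of nonzero Lipschitz functions with compact support if $d=3$. If $d=2$ it denotes the set of such functions that have the form $f(|x|)$ with $f$ convex on $[0,\infty)$. For every $w\in\mathcal W$ there is a locking sequence with $h_n\to0$. Along it, $\nu_n$ tends to Lebesgue measure on $\omega$ for both quadratures.

\section{Thresholds for $(\mathbb P_h)$}\label{sec:thr}

Put $R(x,y,\bar y):=\phi(x,y)-\phi(x,\bar y)-\phi_y(x,\bar y)(y-\bar y)$. For a stationary point $\bar u_h$ and a control $u$ with state $y_h$, equations \eqref{state} and \eqref{adj} give, as in \cite{ADH19},
\begin{equation}\label{id}
\begin{split}
J_h(u)-J_h(\bar u_h)={}&\tfrac12\|y_h-\bar y_h\|^2+\tfrac\alpha2\|u-\bar u_h\|^2+\int(\bar p_h+\alpha\bar u_h)(u-\bar u_h)\,dx\\
&-\int\bar p_h\,R(\cdot,y_h,\bar y_h)\,d\nu_h .
\end{split}
\end{equation}
Two applications of the weighted inequality of arithmetic and geometric means show, for $N,D>0$ and $P\ge0$, that
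\begin{equation}\label{young}
E(N,D,P):=\frac N2+\frac{\alpha(D+P)^2}{2N}\ \ge\ \eta_0N^{1-\rho}D^\beta P^\gamma .
\end{equation}
Equality holds if $\beta P=\gamma D$ and $\alpha(D+P)^2=\frac\rho{2-\rho}N^2$.

Let $q'$ be the conjugate exponent of $q$. Let $K_t$ be the least constant such that $\int I_h[|v_h|^t]\,dx\le K_t\int|v_h|^t\,dx$ for all triangulations and all $v_h\in X_h$; see Lemma~\ref{app}. We repeat the argument of \cite{ADH19} with this constant.

\begin{Theorem}\label{thm:lower}
If \eqref{range} holds, then $\ex\ge\eta$ and $\ml\ge K_t^{-\sigma}\eta$.
\end{Theorem}

\begin{proof}
Let $u$ be feasible and $z:=y_h-\bar y_h$. We may assume $z\ne0$. Put $N=\|z\|^2$, $D=\|\nabla z\|^2$ and $P=\int(\phi(\cdot,y_h)-\phi(\cdot,\bar y_h))z\,d\nu_h$. By \eqref{state}, $D+P\le N^{1/2}\|u-\bar u_h\|$. So the first three terms in \eqref{id} sum to at least $E(N,D,P)$. The proof of \cite[Theorem 2.5]{ADH19} derives from \eqref{struct} the pointwise bound
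\[
|R(x,y,\bar y)|\le L|y-\bar y|^{2(1-\gamma)}\big((\phi(x,y)-\phi(x,\bar y))(y-\bar y)\big)^\gamma .
\]
With $K=1$ or $K=K_t$, H\"older's inequality and \eqref{young} give
\[
\|R\|_{L^{q'}(\nu_h)}\le L\|z\|_{L^t(\nu_h)}^{2(1-\gamma)}P^\gamma\le LK^\sigma C_t^{2(1-\gamma)}N^{1-\rho}D^\beta P^\gamma\le K^\sigma\eta^{-1}E(N,D,P).
\]
Thus \eqref{id} is nonnegative whenever $\|\bar p_h\|_{L^q(\nu_h)}\le K^{-\sigma}\eta$.
\end{proof}

\subsection{Stationary points that are not global minima}

Let $(\mathcal T_n)$ lock onto $w$, and let $\nu_n\to\nu$ weakly$^*$. Write $N=\|w\|^2$ and $D=\|\nabla w\|^2$. We use the nonlinearities
\begin{equation}\label{phi}
\phi(x,y)=\chi(x)\big[\Phi(y+g(x))-\Phi(g(x))\big],\qquad\chi,g\in C(\bar\omega),\quad0\le\chi\le1 .
\end{equation}
They satisfy \eqref{struct}, because $\chi\le\chi^\gamma$. For $u\in L^2(\omega)$ put $\mathcal G_\infty(u):=sw$, where $s\in\R$ is the unique solution of
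\begin{equation}\label{scalar}
sD+\int\phi(\cdot,sw)w\,d\nu=\int uw\,dx .
\end{equation}

\begin{Lemma}\label{reduce}
Let $p\in C_0(\omega)$ be resolved, $u_a=-\infty<u_b\le\infty$, and $0\le v\in L^2(\omega)$. Put $\bar u=\min\{-p/\alpha,u_b\}$, $\bar y=\mathcal G_\infty(\bar u)$ and $y=\mathcal G_\infty(\bar u-v)$. Suppose that
\begin{equation}\label{crit}
\tfrac12\|y-\bar y\|^2+\tfrac\alpha2\|v\|^2-\int(p+\alpha\bar u)v\,dx<\int p\,R(\cdot,y,\bar y)\,d\nu .
\end{equation}
Then for large $n$ there is a desired state for which $(\mathbb P_h)$ on $\mathcal T_n$ has a stationary point that is not a global minimum. Its adjoint state satisfies $\|\bar p_n\|_{L^q(\nu_n)}\to\|p\|_{L^q(\nu)}$ for $1\le q<\infty$.
\end{Lemma}

\begin{proof}
Let $\bar p_n\in X_{n0}$ agree with $p$ at the interior nodes. It is uniformly bounded, and $\bar p_n-p$ tends to zero in the norms of $L^2(dx)$ and $L^2(\nu_n)$. Put $\bar u_n=\min\{-\bar p_n/\alpha,u_b\}$, and let $\bar y_n,y_n$ be the states of the feasible controls $\bar u_n,\bar u_n-v$. By Riesz representation in $X_{n0}$ there is $y_0\in X_{n0}$ for which \eqref{adj} holds. Then $\bar u_n$ is stationary.

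Testing \eqref{state} with $y_n$ bounds $\|\nabla y_n\|$ and $\int\chi|y_n|^{m+1}d\nu_n$. By (ii), a subsequence converges to some $sw$, weakly in $H^1$ and strongly in $L^2$. Also $\int|y_n-sw|^2d\nu_n\to0$; for mass lumping this integral is at most $K_2\|y_n-sI_nw\|^2_{L^2(\Omega_n)}$, and we use (iii). The same reasoning applies to $\bar y_n$ and to $z_n$ from (i).

Consequently $\phi(\cdot,y_n)z_n-\phi(\cdot,sw)w$ tends to zero in $\nu_n$--measure. It is bounded in $L^{(m+1)/m}(\nu_n)$, so its integral tends to zero. Testing \eqref{state} with $z_n$ now gives \eqref{scalar} in the limit. Hence $y_n\to y$, and likewise $\bar y_n\to\bar y$, along the whole sequence. The same argument yields
\[
\int\bar p_nR(\cdot,y_n,\bar y_n)\,d\nu_n\to\int pR(\cdot,y,\bar y)\,d\nu
\]
and the convergence of the norms of $\bar p_n$. By \eqref{crit}, the right side of \eqref{id} has a negative limit.
\end{proof}

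Now let $w\ge0$. For continuous $b\ge0$ and $0\le\chi\le1$ define
\[
P:=\int\chi\big(\Phi(b+w)-\Phi(b)\big)w\,d\nu,\qquad Z:=\chi\big(\Phi(b)-\Phi(b+w)+\Phi'(b+w)w\big).
\]

\begin{Lemma}\label{shift}
If $p\in C_0(\omega)$ is resolved and $\int pZ\,d\nu>E(N,D,P)$, then Lemma~\ref{reduce} applies with $u_b=\infty$ and suitable $g$ and $v$. In particular, for $0\le w\in\mathcal W$ and $\nu=dx$,
\begin{equation}\label{upper}
\max\{\ex(q),\ml(q)\}\le E(N,D,P)/\|Z\|_{L^{q'}},
\end{equation}
with examples on domains $\Omega\subset\omega$ and with arbitrarily small $h$.
\end{Lemma}

\begin{proof}
Take $v=\frac{D+P}Nw$ and $\bar u=-p/\alpha$. By monotonicity there is $s\in\R$ with
\[
sD+\int\chi\big(\Phi(b)-\Phi(b-sw)\big)w\,d\nu=\int(\bar u-v)w\,dx .
\]
For $g=b-sw$, equation \eqref{scalar} gives $y=sw$ and $\bar y=(s+1)w$. Thus $R(\cdot,y,\bar y)=Z$, and the left side of \eqref{crit} is $E(N,D,P)$. The bound \eqref{upper} follows by duality.
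\end{proof}

We shall repeatedly replace $(w,b,\chi)$ by $(sw(\cdot/\ell),sb(\cdot/\ell),\chi(\cdot/\ell))$ with $s,\ell>0$, dilating the meshes accordingly. This multiplies $N,D,P,\|Z\|_{L^{q'}(\nu)}$ by
\[
s^2\ell^d,\qquad s^2\ell^{d-2},\qquad s^{m+1}\ell^d,\qquad s^m\ell^{d/q'} .
\]
The quotient $N^{1-\rho}D^\beta P^\gamma/\|Z\|_{L^{q'}(\nu)}$ is unchanged. If $P>0$, the ratios $D/N$ and $P/D$ take arbitrary positive values. The case of equality in \eqref{young}, with $P/D\to0$ if $\gamma=0$, therefore gives
\begin{equation}\label{scale}
\inf_{s,\ell}\frac{E}{\|Z\|_{L^{q'}(\nu)}}=\eta_0\,\frac{N^{1-\rho}D^\beta P^\gamma}{\|Z\|_{L^{q'}(\nu)}} .
\end{equation}

The next lemma removes the dependence of $\phi$ on $x$ by adding a wide, low tail to $w$.

\begin{Lemma}\label{power}
Assume \eqref{range}, that $\gamma=0$ or $q=m+1$, and that $q>2$ if $d=2$. Let $0\le w_1\in\mathcal W$, and consider one of two settings:
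\begin{enumerate}
\item[(a)] either quadrature, and $\nu=dx$;
\item[(b)] mass lumping, $d=2$, $q=m+1$ and $\nu=\nu^a$, where $w_1$ is affine in $|x|$ for $|x|\le a$.
\end{enumerate}
Put $G:=\|w_1\|_{L^t(\nu)}/(\|w_1\|^{1-\theta}\|\nabla w_1\|^\theta)$. For every $\eta'>\eta_0/(LG^{2(1-\gamma)})$ there is a problem $(\mathbb P_h)$ with $\phi=\Phi$ that has a non-global stationary point with $\|\bar p_h\|_{L^q(\nu_h)}<\eta'$. It is unconstrained if $q>2$, and otherwise has only an upper bound on the control. In case (a), $h$ can be arbitrarily small.
\end{Lemma}

\begin{proof}
Take $b=g=0$ and $\chi=1$, so that $P=\int\Phi(w)w\,d\nu$ and $Z=(m-1)\Phi(w)=R(\cdot,0,w)$. An index $1$ marks the quantities belonging to $w_1$. We have $t=mq'$ both for $\gamma=0$ and for $q=m+1$, and $t=m+1$ in the latter case. Hence
\[
\|Z_1\|_{L^{q'}(\nu)}=LP_1^\gamma\|w_1\|_{L^t(\nu)}^{2(1-\gamma)} .
\]
By \eqref{scale} we may rescale $w_1$ so that a positive multiple $p_1$ of $Z_1^{q'-1}$ satisfies
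\begin{equation}\label{p1}
\|p_1\|_{L^q(\nu)}<\eta',\qquad\int p_1Z_1\,d\nu>E(N_1,D_1,P_1).
\end{equation}
If $q=m+1$, then $p_1$ is a multiple of $w_1$. We shall arrange that $\int\bar uw\,dx=\int vw\,dx=D+P$. By \eqref{scalar} this means $\bar y=w$ and $y=0$.

Let $q>2$. Choose $k$ with $d/2<k<d/q'$, and for large $\Lambda$ put
\[
w_2=\Lambda^{-k}(1-|x|/\Lambda)_+,\qquad w=w_1+w_2,\qquad p=p_1-\delta w_2,\qquad v=\tfrac{D+P}Nw,
\]
where $\delta$ is determined by $\int pw\,dx=-\alpha(D+P)$. Proposition~\ref{lock3} or~\ref{lock2} provides meshes that lock onto $w$, resolve $p$, and have the limit measure $\nu$. As $\Lambda\to\infty$, $w_2\to0$ in $H^1$ and in $L^r(\nu)$ for all $r\ge2$. Moreover $\delta=O(\|w_2\|^{-2})$, so $\|\delta w_2\|_{L^q(\nu)}=O(\Lambda^{k-d/q'})\to0$. Thus \eqref{p1} implies \eqref{crit} with $u_b=\infty$, as well as $\|p\|_{L^q(\nu)}<\eta'$, for large $\Lambda$.

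Let $q\le2$, so that $d=3$. For $\delta>0$ take $p=p_1$ and $u_b=-\delta$. Then $|p+\alpha\bar u|\le\alpha\delta$, and $\bar u=-\delta$ off the support of $w_1$. Fix $0\le\psi\in\mathcal W$ with $\int\psi\,dx=1$. Let $w_2$ be a translate of $s\Lambda^{-3}\psi(\cdot/\Lambda)$ whose support is disjoint from that of $w_1$. Put $w=w_1-w_2$ and $v=\frac{D+P}{N_1}w_1$. The condition $\int\bar uw\,dx=D+P$ reads
\[
\delta s=D_1+P_1+\int|\bar u|w_1\,dx+o(1)\qquad(\Lambda\to\infty),
\]
uniformly for bounded $s$. By continuity it has bounded solutions $s>0$ for large $\Lambda$. The left side of \eqref{crit} then tends to $E(N_1,D_1,P_1)+O(\delta)$, and the right side equals $\int p_1Z_1\,dx$. Choose first $\delta$ small and then $\Lambda$ large, and apply Proposition~\ref{lock3} and Lemma~\ref{reduce}.
\end{proof}

\subsection{The range of exponents and the constant in three dimensions}

Let $q>\frac1{1-\gamma}$ and $0\le w\in\mathcal W$. In \eqref{upper} take $\chi=1$, choose $b$ with $\Phi'(b)=\kappa w^{t-2}$ for some $\kappa>0$, and then replace $w$ by $sw$ while keeping $b$. As $s\to0$,
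\[
s^{-2}P\to\kappa\int w^t\,dx,\qquad s^{-2}Z\to\tfrac M2\kappa^\gamma w^{\gamma(t-2)+2}\quad\text{uniformly}.
\]
Since $(\gamma(t-2)+2)q'=t$ and $\kappa$ is arbitrary, we obtain
\begin{equation}\label{second}
\max\{\ex(q),\ml(q)\}\le\frac{2E(N,D,P)}{MP^\gamma\|w\|_{L^t}^{2(1-\gamma)}}\qquad\text{for every number }P>0 .
\end{equation}
For $d=2$ and $\tau\ge1$ we also need Moser's function \cite{Mo}, here with a conical top:
\[
w_\tau:=\tau+1-e^\tau|x|\quad\text{on }A_\tau:=\{|x|\le e^{-\tau}\},\qquad w_\tau:=\log_+(1/|x|)\quad\text{elsewhere}.
\]
It belongs to $\mathcal W$, with $\|w_\tau\|^2\le\pi/2$ and $\|\nabla w_\tau\|^2=\pi(2\tau+1)$.

\begin{Theorem}\label{thm:range}
Let $d\in\{2,3\}$ and $1\le q<\infty$. Each of $\ex(q)$ and $\ml(q)$ is positive if and only if \eqref{range} holds. If it fails, the examples can be taken without constraints and with arbitrarily small $h$. They exist on any given convex polyhedron if $d=3$, and on polygons inscribed in the unit circle if $d=2$.
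\end{Theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:lower}. Suppose that \eqref{range} fails. On domains of bounded volume, H\"older's inequality allows us to replace $q$ by any larger exponent.

If $d=3$, we may thus assume $6<t<\infty$. Let $0\in\Omega$, and let $0\le w_0\in\mathcal W$ be supported in $\Omega$. Take $w=w_0+\epsilon^{-1/2}w_0(\cdot/\epsilon)$ with $\epsilon\to0$. If $d=2$, take $w=(1-|x|)_++\tau^{-1/2}w_\tau$ and the exponent for which $t=4\tau$, with $\tau\to\infty$; then $\|w\|_{L^t}^2\ge\tau/e$. In both cases $N$, $1/N$ and $D$ stay bounded while $\|w\|_{L^t}\to\infty$. So the right side of \eqref{second} with $P=1$ tends to zero.
\end{proof}

\begin{Theorem}\label{thm:3d}
Let $d=3$ and assume \eqref{range}. Then
\[
\eta\le\ex\le2m^{\gamma-1}\eta<2\eta .
\]
If $\gamma=0$ or $q=m+1$, then $\ex=\eta$. In these cases, for every $\eta'>\eta$ there are problems with $\phi=\Phi$, exact integration and arbitrarily small $h$ that have a non-global stationary point with $\|\bar p_h\|_{L^q}<\eta'$. They are unconstrained if $q>2$, and otherwise have only an upper bound on the control.
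\end{Theorem}

\begin{proof}
The Gagliardo--Nirenberg quotient $G$ has supremum $C_t$ over the nonnegative functions in $\mathcal W$. In \eqref{second}, dilate $w$ and choose $P$ so that \eqref{young} is an equality, letting $P\to0$ if $\gamma=0$. This gives $\ex\le2\eta_0/(MG^{2(1-\gamma)})$, and hence $\ex\le(2L/M)\eta=2m^{\gamma-1}\eta$. The remaining assertions follow from Theorem~\ref{thm:lower} and Lemma~\ref{power}(a).
\end{proof}

\begin{Remark}
The obstruction in Theorem~\ref{thm:range} need not be present before discretization. For the differential equation one has $\|y-\bar y\|_{L^\infty}\le C\|u-\bar u\|$, with $C$ depending only on $\operatorname{diam}\Omega$. If $\gamma=0$, the analogue of \eqref{id} then shows that $\|\bar p\|_{L^1}\le\alpha/(MC^2)$ implies global optimality. By Theorem~\ref{thm:range}, no such condition holds on all admissible triangulations, however fine they are.
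\end{Remark}

\subsection{Mass lumping in two dimensions}

\begin{Theorem}\label{thm:ends}
Let $d=2$. Then $\ml/(4^{-\sigma}\eta)\to1$ both as $q\downarrow\frac1{1-\gamma}$ and as $q\to\infty$. In the first limit also $\ex/\eta\to1$.
\end{Theorem}

\begin{proof}
The two limits correspond to $t\to\infty$ and $t\to2$. In both, $(K_t/4)^\sigma\to1$ by Lemma~\ref{app}. So Theorem~\ref{thm:lower} gives the lower bounds.

\emph{The limit $t\to\infty$.} Use \eqref{upper} and \eqref{scale} with $w=w_\tau$, $\tau=t/4$, $b=0$ and continuous functions $\chi$ tending to $1_{A_\tau}$. On $A_\tau$ we have $\tau\le w\le\tau+1$, and $1/q'-\gamma=2(1-\gamma)/t$. Therefore
\[
\|Z\|_{L^{q'}}\ge(1-o(1))\,LP^\gamma\big(|A_\tau|^{2/t}\tau^2\big)^{1-\gamma}.
\]
Since $|A_\tau|^{2/t}=\pi^{2/t}/e$, it follows that
\[
\max\{\ex,\ml\}\le(1+o(1))\frac{\eta_0}L\Big(\frac{N^{2/t}D^{1-2/t}}{|A_\tau|^{2/t}\tau^2}\Big)^{1-\gamma}\le(1+o(1))\frac{\eta_0}L\Big(\frac{8\pi e}t\Big)^{1-\gamma}.
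\]
As $\sigma\to0$, it remains to show that $\limsup C_t^2/t\le1/(8\pi e)$. By \cite{AT}, for each $0<\mu'<4\pi$ there is $C$ such that $\int(e^{\mu'v^2}-1)\,dx\le C\|v\|^2$ for all $v\in H^1(\R^2)$ with $\|\nabla v\|=1$. For $0<\mu<\mu'$ we have
\[
|v|^t\le\Big(\frac{t-2}{2\mu e}\Big)^{\frac{t-2}2}v^2e^{\mu v^2}\le\Big(\frac{t-2}{2\mu e}\Big)^{\frac{t-2}2}\,\frac{e^{\mu'v^2}-1}{\mu'-\mu}.
\]
Hence $\limsup C_t^2/t\le1/(2\mu e)$, and we let $\mu\to4\pi$.

\emph{The limit $q\to\infty$.} Divide $\Omega=(0,n^2)^2$ into squares of side $n$, and cut these along the direction $(1,1)$. Fix $s>0$ and put $\kappa=cs^{m-1}$. Let $w\in X_{h0}$ take the value $0$, $s$ or $-s$ at the interior node $(in,jn)$, according to the residue of $i+j$ modulo $3$. All three values occur on every triangle that does not touch $\partial\Omega$. Hence $\|w\|^2_{L^2(\nu_h)}=(4+o(1))N$ as $n\to\infty$, where $N=\|w\|^2$. Define $v\in X_{h0}$ by
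\[
\int vv_h\,dx=\int\nabla w\cdot\nabla v_h\,dx+\int\Phi(w)v_h\,d\nu_h\qquad\forall v_h\in X_{h0}.
\]
At the nodes $\Phi(w)=\kappa w$. The inverse inequality and $K_2=4$ give $\|v\|\le(4\kappa+O(n^{-2}))N^{1/2}$.

For $\lambda>0$ put $\bar p_h=\lambda w/s$, $\bar u_h=-\bar p_h/\alpha$ and $u=\bar u_h-v$. Let $y_h$ be the state of $u$ for the nonlinearity $\Phi$, and take $\phi(x,y)=\Phi(y-y_h(x))+\Phi(y_h(x))$. For this $\phi$ the states of $u$ and $\bar u_h$ are $y_h$ and $y_h+w$. Choose $y_0$ so that \eqref{adj} holds. Since $(m-1)\kappa/s=L\kappa^\gamma$, identity \eqref{id} gives
\[
J_h(u)-J_h(\bar u_h)\le\big(\tfrac12+\tfrac\alpha2(4\kappa)^2-4\lambda L\kappa^\gamma+o(1)\big)N .
\]
If $\lambda>(1+\alpha(4\kappa)^2)/(8L\kappa^\gamma)$, fix $n$ for which this is negative. Then $\|\bar p_h\|_{L^q(\nu_h)}\to\lambda$ as $q\to\infty$. Optimizing over $\kappa$ we find
\[
\limsup_{q\to\infty}\ml\le\frac{4^{\gamma-1}}L\inf_{x>0}\frac{1+\alpha x^2}{2x^\gamma}=\frac{4^{\gamma-1}}L\lim_{q\to\infty}\eta_0 .
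\]
Finally $\sigma\to1-\gamma$, and $\limsup_{t\to2}C_t\le1$ by H\"older's inequality between $L^2$ and $L^4$.
\end{proof}

For the next result we use the bound $C_6\le1/1.616$ for $d=2$. It follows from \cite[Theorem 7.3]{ADH16}, which gives $C_6^{-1}\ge1.61608$; see \cite[Example 4.2]{ADH19}.

\begin{Theorem}\label{thm:false}
Let $d=2$, $\phi(y)=y^5$ and $q=6$, so that $\gamma=\frac34$ and $M=4\cdot5^{1/4}$. For every $\alpha>0$ there is an unconstrained problem $(\mathbb P_h)$ with mass lumping that has a non-global stationary point satisfying \eqref{claimed} strictly. This remains true if $C_6$ is replaced by $1/1.616$ in the definition of $\eta$.
\end{Theorem}

\begin{proof}
Here $m=5$ and $t=q=m+1=6$. Let $f(r)=8-7r$ for $r\le1$ and $f(r)=r^{-2}$ for $r\ge1$. This function is convex, and $w=f(|x|)$ satisfies
\[
\|w\|^2=\frac{83\pi}6+\pi=\frac{89\pi}6,\qquad\|\nabla w\|^2=49\pi+2\pi=51\pi,\qquad\int w^6\,d\nu^1\ge\frac\pi3\,8^6 .
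\]
Consequently
\[
\frac{\int w^6\,d\nu^1}{\|w\|^2\|\nabla w\|^4}\ge\frac{524288}{231489\,\pi^2}>0.229>0.225>\frac4{1.616^6}.
\]
For small $\epsilon>0$ the function $w_1=(w-\epsilon)_+\in\mathcal W$ therefore has $G>4^{1/6}/1.616$. Since $\sigma=2(1-\gamma)/6$, Lemma~\ref{power}(b) gives the assertion.
\end{proof}

\section{Examples}\label{sec:ex}

We return to the nonlinearities of \cite[\S~4]{ADH19}. For $d=2$ the thresholds there are computed from the bounds $C_4^{-2}\ge2.38129$ and $C_6^{-1}\ge1.61608$. Our examples use desired states that depend on the mesh and, for the most part, degenerate elements. They do not contradict the conclusions drawn in \cite{ADH19} for particular data on a uniform mesh.

\begin{Example}
Let $\Phi(y)=y|y|$, so that $\gamma=0$, $M=2$ and $L=1$. For $d=3$ and exact integration, $\eta$ is the optimal threshold for this nonlinearity for every $q\in[3/2,\infty)$.

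For $d=2$, $q=2$ and mass lumping, the threshold used in \cite{ADH19} is about $1.191\,\eta_0$. For the class \eqref{struct} we have
\[
0.753\,\eta_0\le\ml\le\sqrt{\pi/2}\,\eta_0<1.254\,\eta_0 .
\]
The lower bound is Theorem~\ref{thm:lower} with $K_4=10$. For the upper bound, triangulate a regular $n$--gon from its centre and let $w$ be the central hat function. The constant sequence of meshes locks onto $w$. Apply Lemma~\ref{shift} with $b=0$, $\chi=1$ and $p$ a multiple of $w$, and then \eqref{scale}. As $n\to\infty$ we have $\|w\|_{L^4(\nu_h)}^4/(ND)\to2/\pi$, which gives the bound. We do not know whether $1.191\,\eta_0$ itself is valid on all triangulations.
\end{Example}

\begin{Example}
Let $\Phi(y)=y^3$ and $q=4$, with exact integration. For $d=3$ the threshold $\eta$ is optimal. For $d=2$ apply Lemma~\ref{power}(a) to $w_1=(e^{-|x|}-\epsilon)_+$, for which $G^4\to1/(2\pi)$ as $\epsilon\to0$. Even without constraints, the threshold used in \cite{ADH16,ADH19} can be raised at most by the factor $(2\pi/2.38129^2)^{1/4}<1.03$.
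\end{Example}

\begin{Example}
Let $\Phi(y)=y^5$ and $q=6$. With exact integration, $\eta$ is again optimal for $d=3$. For $d=2$ the same functions $w_1$ give $G^6\to4/(9\pi^2)$, so the threshold used in \cite{ADH16,ADH19} can be raised at most by the factor $(9\pi^2/(4\cdot1.61608^6))^{1/12}<1.02$. With mass lumping, the threshold \eqref{claimed} has to be lowered, by Theorem~\ref{thm:false}.
\end{Example}

\section{Appendix}

\begin{Lemma}\label{app}
The constant $K_t$ is finite and continuous in $t\in[2,\infty)$. Moreover $K_2=d+2$, and $K_t^{1/t}\to1$ as $t\to\infty$. If $d=2$, then $K_t\ge(t+1)(t+2)/3$ and $K_4=10$.
\end{Lemma}

\begin{proof}
By affine invariance it suffices to consider affine functions $v$ on one simplex $T$ of volume $1$, with vertex values $v_j$. Both $(\frac1{d+1}\sum|v_j|^t)^{1/t}$ and $\|v\|_{L^t(T)}$ are positive and jointly continuous in $t$ and $v$ on the compact set $\{\max|v_j|=1\}$. They increase to $1$ as $t\to\infty$, uniformly by Dini's theorem. This proves finiteness, continuity and the limit. The value of $K_2$ follows from
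\[
\int_Tv^2\,dx=\frac{\sum v_j^2+(\sum v_j)^2}{(d+1)(d+2)} .
\]
Let $d=2$. The vertex values $1,-1,0$ give $\int_T|v|^t\,dx=\frac2{(t+1)(t+2)}$, which proves the lower bound. The identity $30\int_Tv^4\,dx=\sum v_j^4+(\sum v_j)^2\sum v_j^2$ shows that $K_4\le10$.
\end{proof}

In particular $K_t>4$ for $d=2$ and every $t>2$, contrary to \cite[Lemma 5.1]{ADH19}, on which \eqref{claimed} rests. The proof there applies the Riesz--Thorin theorem to bounds that hold only on the subspace of affine functions. By Theorem~\ref{thm:false}, no other argument can establish \eqref{claimed} in general.

\end{document}
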